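\documentclass{article}
\usepackage{booktabs}
\usepackage{float}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsfonts, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\vr}{\mathcal{R}}
\newcommand{\flr}[1]{\lfloor #1 \rfloor}
\newcommand{\room}{\operatorname{room}}
\newcommand{\pom}{\operatorname{PoM}}

\title{Turning Phragm\'en into a Serial Dictator: Exact Proportionality, Eventual Strategyproofness and the Price of Manipulability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{titlepage}
\maketitle
\vspace{1cm}
\setcounter{tocdepth}{2}
\tableofcontents
\end{titlepage}

\begin{abstract}
We study online temporal voting with $n$ voters and non-empty approval ballots. Borodin and Lueger showed that Temporal Serial Dictator is strategyproof and misses proportional justified representation (PJR) by an additive constant, whereas Perpetual Phragm\'en, which satisfies PJR, can be manipulated. We ask how soon a rule that satisfies PJR \emph{exactly} can turn into a serial dictator. We give a deterministic, polynomial-time online rule that satisfies PJR at every horizon and is a serial dictator after $n$ rounds. This is asymptotically optimal: if rounds may have $n$ alternatives, a deterministic online rule satisfying even justified representation needs $n-O(\sqrt n)$ rounds to become strategyproof. We then study the price of manipulability at Nash equilibria, where a strategy is a sequence of ballots. For $n\geq 50$, Perpetual Phragm\'en can lose a factor of $n-27$, nearly matching the general limit of $n$. The factor lost by our rule tends to $1$ as the horizon grows. Finally, we give a randomized online rule that always satisfies PJR and under which, for preferences and opposing ballots fixed in advance, lying gains at most $2n^2$ rounds in expectation, whatever the horizon.
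\end{abstract}

\section{Introduction}

Suppose that the $n$ members of a reading group choose a book every month. The simplest fair procedure is to take turns. Nobody can profit from lying, and in the long run every faction gets its share. In the short run the procedure can be quite unfair: half of the members may agree with each other month after month and still wait $n/2$ months for a book that any of them likes. A proportional rule such as Perpetual Phragm\'en avoids this by keeping accounts of who has been served. The accounts are never closed, however, so the members always have reason to falsify them.

Borodin and Lueger \cite{BL} made this contrast precise. They showed that taking turns, which they call Temporal Serial Dictator (TSD), is strategyproof and satisfies PJR up to an error that does not grow with the number of rounds. They thus keep the incentive guarantee exact and let proportionality hold asymptotically.

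We ask whether the roles can be exchanged. \emph{Can a rule that satisfies PJR exactly close its accounts and become a serial dictator, and if so, how soon?} There is reason to doubt that it can. The shortfall of TSD may recur in the middle of every pass through the voters, and the order of the dictators must be fixed before the rule knows which groups will agree in the future. We show that a single pass is nevertheless enough to find an order that is proportional forever.

\subsection{Our contributions}

All results assume non-empty ballots, as in \cite{BL}.

In Section \ref{sec:eventual} we introduce Phragm\'en Serial Dictator (PSD). It is deterministic, online and computable in polynomial time. Like Perpetual Phragm\'en, it satisfies PJR and online strategyproofness. From round $n+1$ on it is TSD, with an order determined by the first $n$ rounds (Theorem \ref{thm:psd}). If rounds may have $n$ alternatives, every deterministic online rule satisfying JR needs more than $n-\sqrt{8n}-2$ rounds to become strategyproof, whether as a serial dictator or in any other way (Theorem \ref{thm:lower}).

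In Section \ref{sec:pom} we let all voters be strategic. Borodin and Lueger show that a PJR rule asymptotically preserves a $1/n$ fraction of each group's entitlement under manipulation. They leave open whether any rule is this bad, and propose an equilibrium analysis. We carry one out, taking strategies to be ballot sequences. For $n\geq50$, Perpetual Phragm\'en has pure Nash equilibria in which a unanimous electorate gets what it wants once every $n-27$ rounds (Theorem \ref{thm:pp}). Under PSD, a group $G$ falls short by fewer than $2|G|$ rounds in every equilibrium (Theorem \ref{thm:eq}).

In Section \ref{sec:asymptotic} we bound the total gain from lying, including lies in the opening rounds. A randomized variant of PSD satisfies PJR for every outcome of its coins. When true preferences and the other voters' ballots are fixed in advance, it is strategyproof in expectation up to the additive constant $2n^2$ (Theorem \ref{thm:random}).

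\section{Preliminaries}

\subsection{The model}

There is a set $N=\{v_1,\dots,v_n\}$ of $n\geq2$ voters, and there are $T$ rounds. We write $[k]=\{1,\dots,k\}$. In round $t$, each voter $v$ submits a non-empty ballot $A_t(v)\subseteq C_t$, where $C_t$ is a finite set of alternatives, and a rule selects a winner $w_t\in C_t$. The rule is \emph{online} if $w_t$ depends only on rounds $1,\dots,t$, and in particular not on $T$. Rules are deterministic until Section \ref{sec:asymptotic}.

The supporters of $c$ in round $t$ are $N_t(c)=\{v: c\in A_t(v)\}$. Voters and alternatives have fixed orders, to which the word ``first'' refers. A \emph{group} is a non-empty set of voters. The $j$-th \emph{lap} consists of rounds $(j-1)n+1,\dots,jn$. For $x\in\mathbb R^N$ and $G\subseteq N$ we write $x(G)=\sum_{v\in G}x_v$.

\subsection{Definitions}

A round \emph{satisfies} a group $G$ if some member of $G$ approves its winner. The group \emph{agrees} in a round if some alternative is approved by all its members. Let $s_t(G)$ be the number of rounds in $[t]$ that satisfy $G$, with $s_t(\emptyset)=0$. Let $\ell_t(G)$ be the number of rounds in $[t]$ in which $G$ agrees.

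\begin{definition}[PJR and JR]
The entitlement of a group $G$ at time $t$ is $E_t(G)=\flr{\ell_t(G)|G|/n}$. PJR holds at time $t$ if $s_t(G)\geq E_t(G)$ for all groups $G$. Justified representation (JR) holds if $s_t(G)\geq\min(1,E_t(G))$ for all groups $G$. A rule satisfies an axiom if it holds at time $T$ in every instance.
\end{definition}

An online rule that satisfies PJR therefore does so at all times. When voters lie, their satisfaction is measured by their true approvals.

\begin{definition}[Strategyproofness]
A rule is \emph{strategyproof after round $\tau$} if in no instance can a voter increase her total satisfaction by misreporting in rounds later than $\tau$, all other ballots being fixed. It is \emph{strategyproof (SP)} if this holds for $\tau=0$. It is \emph{online strategyproof (OSP)} if no voter can increase her satisfaction in a round by misreporting in that round alone.
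\end{definition}

Strategyproofness after round $\tau$ applies whatever ballots were cast in the first $\tau$ rounds. Unlike OSP, it covers voters who know the entire future.

We use two known rules. \emph{TSD} cycles through a fixed order of the voters and selects the first alternative on the ballot of the current voter, called the dictator. \emph{Perpetual Phragm\'en (PP)} maintains a load $\lambda_v$ for each voter, initially $0$. For $S\subseteq N$ and $z\in\mathbb R$, let
\[
\room(S,z)=\sum_{v\in S}\max(0,z-\lambda_v).
\]
The \emph{level} $\rho(S)$ is the unique $z$ with $\room(S,z)=1$, and $\rho(\emptyset)=\infty$. Equivalently, $\rho(S)$ is the minimum of $(1+\lambda(S'))/|S'|$ over non-empty $S'\subseteq S$. Note that $\rho(S)<z$ if $\room(S,z)>1$, and $\rho(S)>z$ if $\room(S,z)<1$. To \emph{fill} $S$ is to replace $\lambda_v$ by $\max(\lambda_v,\rho(S))$ for all $v\in S$, which adds one unit of load. In round $t$, PP selects an alternative $c$ of minimum level $\rho(N_t(c))$ and fills $N_t(c)$.

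\section{Related work}

Perpetual voting was introduced by Lackner \cite{Lackner}, its versions of JR and PJR by Bulteau et al.\ \cite{Bulteau}, and PP by Lackner and Maly \cite{LM}. Chandak, Goel and Peters \cite{CGP} proved that PP satisfies PJR, and our Lemma \ref{lem:firstlap} adapts their argument. Our rule also moves earlier load between voters. That idea appears in the optimization variants of Phragm\'en's method \cite{BFJL} and in the maximin support method \cite{MMS}. We implement it by a standard polymatroid argument \cite{Edmonds}.

Peters \cite{Peters} showed that weak forms of proportionality, strategyproofness and efficiency are incompatible in committee elections. For sequences of decisions, Lackner, Maly and Nardi \cite{LMN} study free-riding, and Elkind, Neoh and Teh \cite{ENT} study strategyproofness and welfare. Teh \cite{Teh} shows that an offline rule can secure JR by reserving $n$ rounds, one for each voter, so that the welfare cost of JR vanishes over long horizons. He also shows that the welfare cost of PJR can remain large. The closest work is that of Borodin and Lueger \cite{BL}, from whom we take OSP, TSD and the price of manipulability. We know of no earlier online PJR rule that becomes strategyproof, or whose gain from manipulation is bounded independently of $T$.

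For fixed, disjoint parties, G\"olz, Peters and Procaccia \cite{GPP} construct random seat sequences that respect quota at every length and are proportional in expectation. They also use the fact that such a sequence can be repeated periodically. Our Lemma \ref{lem:order} is a special case of their result. The new difficulty here is that cohesive groups overlap and change from round to round. To handle it we use cliques with few outgoing edges, a variant of the isolated cliques of Ito and Iwama \cite{II}.

\section{The existence of proportional and eventually truthful rules}\label{sec:eventual}

We first identify what the opening lap has to achieve. If each of its rounds can be credited, in hindsight, to a different voter, then it may be replayed forever.

\begin{lemma}\label{lem:replay}
Let $d_1,\dots,d_n$ be an ordering of $N$, extended by $d_{t+n}=d_t$. If PJR holds at all times $t\leq n$, and $w_t\in A_t(d_t)$ for all $t\geq1$, then PJR holds at all times.
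\end{lemma}
\begin{proof}
Write $T=r+qn$ with $0\leq r<n$. Every voter occurs exactly $q$ times among $d_{r+1},\dots,d_T$. Since $\ell_T(G)\leq\ell_r(G)+qn$, every group $G$ has
\[
s_T(G)\geq s_r(G)+q|G|\geq \flr{\ell_r(G)|G|/n}+q|G|\geq E_T(G).\qedhere
\]
\end{proof}

The proof places the incomplete lap at the beginning of the instance, where the rule was still attending to all ballots. This is why nothing needs to be known about future agreement.

PP does not always supply such a lap. Let $n=5$. In round 1, let $v_1,v_2$ share a singleton ballot while the others approve distinct singletons. In rounds 2 to 5, let $v_3,v_4,v_5$ share a singleton while $v_1,v_2$ approve distinct ones. The pair wins round 1. The trio wins the next four rounds, at levels $1/3,\dots,4/3<3/2$. Only one round can be credited to $v_1$ and $v_2$ together.

\subsection{Phragm\'en Serial Dictator (PSD)}

Once $w_1,\dots,w_t$ have been selected, define from the submitted ballots
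\[
Q_t=\{x\in[0,1]^N: x(G)\leq s_t(G)\text{ for all }G\subseteq N\}.
\]

\begin{algorithm}[H]
\caption{Phragm\'en Serial Dictator}
$\lambda_v\gets0$ for all $v\in N$\;
\For{$t=1$ \KwTo $n$}{
  $U\gets\{v:\lambda_v<1\}$\;
  $w_t\gets$ the first $c\in C_t$ minimizing $\rho(N_t(c)\cap U)$\;
  \eIf{$\rho(N_t(w_t)\cap U)\leq1$}{
    fill $N_t(w_t)\cap U$\;
  }{
    for $v=v_1,\dots,v_n$ in turn, raise $\lambda_v$ as far as possible subject to $\lambda\in Q_t$\;
  }
}
compute an ordering $d_1,\dots,d_n$ of $N$ with $w_t\in A_t(d_t)$ for all $t\in[n]$\;
run TSD with this ordering in all later rounds\;
\end{algorithm}

In its first lap PSD is PP with loads capped at $1$. If the new unit of load does not fit under the cap, the rule makes room by reassigning load from earlier rounds. No voter's load ever decreases. We now show that there is always enough room, and that the ordering exists.

\begin{lemma}\label{lem:loads}
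After each round $t\leq n$ we have $\lambda\in Q_t$ and $\lambda(N)=t$. After round $n$, the ordering required by PSD exists.
\end{lemma}
\begin{proof}
The first claim holds for $t=0$. Suppose it holds for $t-1<n$. Then $U\neq\emptyset$. As ballots are non-empty, the minimum level is finite, so some $u\in U$ approves $w_t$. Also $s_t(G)=s_{t-1}(G)+1$ for every $G$ that meets $N_t(w_t)$. In the first branch, one unit is added to supporters of $w_t$ and no load exceeds $1$, so the claim follows.

In the second branch, let $\lambda$ and $\lambda'$ be the old and new loads. We have $\lambda\in Q_{t-1}\subseteq Q_t$, and no coordinate of $\lambda'$ can be raised within $Q_t$. Coordinate $u$ of $\lambda$ can be raised within $Q_t$, so $\lambda'\neq\lambda$. Hence
\[
t-1<\lambda'(N)\leq s_t(N)\leq t,
\]
and it suffices to show that $\lambda'(N)$ is an integer. Call $G$ tight if $\lambda'(G)=s_t(G)$. The coverage function $s_t$ is submodular, so for tight $G,H$,
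\[
\lambda'(G\cup H)+\lambda'(G\cap H)=s_t(G)+s_t(H)\geq s_t(G\cup H)+s_t(G\cap H).
\]
Since $\lambda'\in Q_t$, this forces $G\cup H$ to be tight. Thus the union $Z$ of all tight sets is tight. Every $v\notin Z$ has $\lambda'_v=1$, since otherwise her load could be raised. So $\lambda'(N)=s_t(Z)+n-|Z|$ is an integer.

After round $n$ all loads equal $1$, so $s_n(G)\geq|G|$ for every $G$. By Hall's theorem, the voters can be matched to distinct rounds in $[n]$ whose winners they approve.
\end{proof}

\begin{lemma}\label{lem:firstlap}
Under PSD, PJR holds at every time $t\leq n$.
\end{lemma}
\begin{proof}
Suppose a group $G$ of size $g$ has $s_t(G)\leq k-1$, where $k=E_t(G)$. Let $\theta=k/g$. Since $t\leq n$, we have $\theta\leq1$. The potential $\Phi=\sum_{v\in N}\min(\lambda_v,\theta)$ starts at $0$ and never decreases.

By Lemma \ref{lem:loads}, $\lambda(G)\leq k-1$ throughout the first $t$ rounds. Voters outside $U$ have no room below $\theta$, so
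\[
\room(G\cap U,\theta)=\room(G,\theta)\geq k-\lambda(G)\geq1.
\]
In each round in which $G$ agrees, the winning level is therefore at most $\theta\leq 1$. The first branch is taken, and $\Phi$ increases by exactly $1$. After round $t$ we obtain the contradiction
\[
\ell_t(G)\leq\Phi\leq(k-1)+(n-g)\theta=\frac{nk}{g}-1\leq\ell_t(G)-1.\qedhere
\]
\end{proof}

For OSP we use the following form of the independence argument in \cite{BL}.

\begin{lemma}\label{lem:osp}
Suppose that in each round $t$ a rule selects the first alternative $c$ minimizing $\sigma_t(N_t(c))$. If $\sigma_t$ is determined by earlier rounds, and $\sigma_t(S')\leq\sigma_t(S)$ whenever $S\subseteq S'$, then the rule is OSP.
\end{lemma}
\begin{proof}
Suppose $v$ does not approve the truthful winner $w$. A misreport cannot increase the score of $w$, and cannot decrease the score of an alternative that $v$ truly approves. So $w$ still beats every such alternative.
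\end{proof}

\begin{theorem}\label{thm:psd}
PSD is online, runs in polynomial time, satisfies PJR and OSP, and is strategyproof after round $n$.
\end{theorem}
\begin{proof}
The rule is clearly online, and PJR follows from Lemmas \ref{lem:replay}, \ref{lem:loads} and \ref{lem:firstlap}. Lemma \ref{lem:osp} gives OSP. In the first lap we take $\sigma_t(S)=\rho(S\cap U)$. Later we take $\sigma_t(S)=0$ if $S$ contains the dictator, and $\sigma_t(S)=1$ otherwise. After round $n$, a ballot affects only its own round, and only when it belongs to the dictator, who is satisfied if she is truthful. So the rule is strategyproof after round $n$.

For the running time, consider the network in which each round $r\leq t$ can supply one unit to the supporters of $w_r$. By the max-flow min-cut theorem, $Q_t$ consists of the demand vectors in $[0,1]^N$ that can be met. Raising one coordinate is thus a linear program of polynomial size. It preserves a common denominator of the loads, since the inequalities defining $Q_t$ have $0/1$ coefficients and integer bounds. A filling step multiplies that denominator by at most $n$. All loads therefore have $O(n\log n)$ bits. The ordering is found by bipartite matching.
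\end{proof}

\subsection{Almost a full lap is necessary}

One might hope to finish much sooner by switching to some other strategyproof rule. We rule this out using the theorem of Lov\'asz \cite{Lovasz} on Kneser graphs. A family of sets is \emph{intersecting} if no two of its members are disjoint. The theorem states that, for $r\geq2g\geq 2$, covering all $g$-subsets of an $r$-set requires $r-2g+2$ intersecting families.

For a group $G\neq N$, call a round \emph{$G$-split} if its alternatives are $a$ and $b$, all members of $G$ approve only one of them, and all other voters approve only the other.

\begin{lemma}\label{lem:split}
For every deterministic online SP rule and every $L\geq0$, there are intersecting families $\mathcal W_1,\dots,\mathcal W_L$ with the following property. For each group $G\neq N$ belonging to none of them, there is an instance of $L$ $G$-split rounds in which $G$ is never satisfied.
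\end{lemma}
\begin{proof}
We use induction on $L$, the case $L=0$ being trivial. All rounds have alternatives $a,b$. Let $f(P)$ be the winner of round 1 at profile $P$. Fixing $P$ leaves an online SP rule for the later rounds, which we call the continuation after $P$. For a sequence $Z$ of $L-1$ $G$-split rounds, let $u(P,Z)$ be the number of these rounds that satisfy $G$ under the continuation after $P$. Each member of $G$ receives $u(P,Z)$ from these rounds, and each other voter receives $L-1-u(P,Z)$. We make two observations.

\begin{enumerate}
\item[(i)] If $f(P)=c$ and one ballot is changed to $\{c\}$, the winner remains $c$. Otherwise a voter with true ballot $\{c\}$ could manipulate a one-round instance.
\item[(ii)] If $P,P'$ differ in one ballot and $f(P)=f(P')$, then $u(P,Z)=u(P',Z)$. Otherwise that voter would gain by switching in one of the two directions.
\end{enumerate}

For $c$ in the range of $f$, let $P_c$ be the profile in which all ballots are $\{c\}$. Changing ballots one at a time shows that
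\begin{equation}\label{eq:memory}
u(P,Z)=u(P_{f(P)},Z).
\end{equation}
If $f$ is constant, say equal to $b$, take $\mathcal W_1=\emptyset$ and obtain the other families from the continuation after $P_b$. Letting $G$ vote for $a$ in round 1 proves the claim.

Otherwise, there are a voter $v$ and ballots of the others at which $v$ can bring about either winner. Rename the alternatives so that $a$ wins there when $v$ reports $\{a,b\}$. If this is her true ballot, she loses nothing in round 1 by making $b$ win, so she must not gain from it later. By \eqref{eq:memory},
\begin{equation}\label{eq:pivot}
u(P_a,Z)\leq u(P_b,Z)\qquad\text{whenever }v\notin G.
\end{equation}
For $c\in\{a,b\}$, let $\mathcal F_c$ consist of the groups $G\neq N$ that are satisfied by the $G$-split first round in which $G$ votes for $c$. Every $G\in\mathcal F_a$ meets every $H\in\mathcal F_b$. Indeed, if they were disjoint, then by (i) $b$ would win when $N\setminus G\supseteq H$ votes for $b$ and $G$ votes for $a$. It follows that
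\[
\mathcal W_1=\{G\in\mathcal F_a: G\in\mathcal F_b\text{ or }v\in G\}
\]
is intersecting. Obtain $\mathcal W_2,\dots,\mathcal W_L$ from the continuation after $P_b$.

Let $G$ belong to none of these families. By induction, some sequence $Z$ of $G$-split rounds has $u(P_b,Z)=0$. If $G\notin\mathcal F_a$, let $G$ vote for $a$ in round 1. Then $b$ wins, and by \eqref{eq:memory} $G$ gets nothing from $Z$. If $G\in\mathcal F_a$, then $G\notin\mathcal F_b$ and $v\notin G$. Let $G$ vote for $b$ in round 1. Then $a$ wins, and by \eqref{eq:memory} and \eqref{eq:pivot} $G$ again gets nothing from $Z$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose rounds may have up to $n$ alternatives. If a deterministic online rule satisfies JR and is strategyproof after round $\tau$, then $\tau>n-\sqrt{8n}-2$.
\end{theorem}
\begin{proof}
Suppose that $r=n-\tau\geq\sqrt{8n}+2$. In the first $\tau$ rounds, let the voters approve distinct singletons. Some set $R$ of $r$ voters is then not satisfied at all. Let $g=\lceil\sqrt{n/2}\rceil$ and $L=\lceil n/g\rceil$. Both $L$ and $2g-1$ are less than $\sqrt{2n}+1$, so $r>L+2g-1\geq 2g$.

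Apply Lemma \ref{lem:split} to the continuation after these $\tau$ rounds. Since $L<r-2g+2$, Lov\'asz's theorem gives a $g$-subset $G\subseteq R$ outside all $L$ families. We can therefore append $L$ rounds in which $G$ agrees and is never satisfied. As $Lg\geq n$, this violates JR.
\end{proof}

The earliest time at which a deterministic online PJR rule can become strategyproof is thus $(1-o(1))n$.

\section{Price of manipulability}\label{sec:pom}

PJR is a guarantee about submitted ballots. We now ask what it is worth in terms of true approvals when everyone is strategic. A rule and an instance define a finite game. A voter's strategy is a sequence of $T$ non-empty ballots, as in the definition of SP, and her payoff is her true satisfaction. In particular, strategies do not react to the play of others. A Nash equilibrium in mixed strategies always exists. In this section, $s_T$ and $E_T$ refer to true approvals.

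\begin{definition}[Price of manipulability in equilibrium]
For a rule $\vr$ and a fixed number $n$ of voters,
\[
\pom_n(\vr)=\limsup_{T\to\infty}\ \sup\ \frac{E_T(G)}{\mathbb E[s_T(G)]},
\]
where the supremum ranges over instances with $T$ rounds, their Nash equilibria, and groups with $E_T(G)>0$.
\end{definition}

Every PJR rule has $1\leq\pom_n(\vr)\leq n$. The lower bound comes from a unanimous electorate. The upper bound is the argument of \cite{BL}: any voter can secure $\flr{T/n}$ by being truthful, and no entitlement exceeds $T$. We show that PP and PSD lie at opposite ends of this range.

\subsection{Perpetual Phragm\'en}

Let $n\geq50$, let the alternatives in every round be $x,y,c$, and let every voter truly approve only $c$. We construct an equilibrium in which the voters spend almost all their load on $x$. A voter could instead stop taking on load until she is able to buy $c$ by herself. We deter this with a recurring test, which elects $c$ when all voters take part but fails if any one of them is missing.

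Choose an integer $b$ with $\delta:=5b-2n\in\{1,\dots,5\}$ and let $a=n-b$, so that $\delta=3b-2a$. Partition $N$ into sets $X,Y$ of sizes $a,b$. Fix $X_0\subseteq X$ of size $\delta+1$ and $Y_0\subseteq Y$ of size $\delta-1$. A \emph{test} consists of five rounds with the following ballots.

\begin{table}[H]
\centering
\begin{tabular}{lcccc}
\toprule
Round & $X_0$ & $X\setminus X_0$ & $Y_0$ & $Y\setminus Y_0$\\
\midrule
1, 2, 3 & $\{x\}$ & $\{x\}$ & $\{y\}$ & $\{y\}$\\
4 & $\{x\}$ & $\{x\}$ & $\{x,y\}$ & $\{y\}$\\
5 & $\{c\}$ & $\{c,y\}$ & $\{y\}$ & $\{y\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:test}
Run PP on a test, starting from equal loads. If all voters are present, $c$ wins the last round. If any one voter is deleted, $y$ wins the last round. In both cases every round has a unique alternative of minimum level.
\end{lemma}
\begin{proof}
We may assume that the initial loads are $0$. Let $a',b',i,j$ be the numbers of voters present from $X,Y,X_0,Y_0$, and let $\delta'=3b'-2a'$. Then $\delta'=\delta$ if nobody is deleted, $\delta'=\delta+2$ after a deletion from $X$, and $\delta'=\delta-3$ after a deletion from $Y$. Since $n\geq50$, we have $i<b'<a'<2b'$.

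The first three winners are $x,y,x$, because $1/a'<1/b'<2/a'<2/b'$. The loads are now $2/a'$ on $X$ and $1/b'$ on $Y$. In round 4 the level of $y$ is $2/b'$, and
\[
\room(N_4(x),2/b')=a'\Big(\frac2{b'}-\frac2{a'}\Big)+\frac j{b'}=1+\frac{j-\delta'}{b'}.
\]

Suppose no member of $Y$ is deleted. Then $j=\delta-1<\delta'$, so $y$ wins round 4 and the loads on $Y$ become $2/b'$. In round 5 the level of $c$ is $3/a'$, which exceeds $2/b'$ because $\delta'>0$. Thus
\[
\room(N_5(y),3/a')=\frac{a'-i}{a'}+b'\Big(\frac3{a'}-\frac2{b'}\Big)=1+\frac{\delta'-i}{a'}.
\]
If nobody is deleted, $\delta'=\delta<i$ and $c$ wins. If a member of $X$ is deleted, $\delta'=\delta+2>i$ and $y$ wins.

Suppose a member of $Y$ is deleted. Then $j\geq\delta-2>\delta'$, so $x$ wins round 4 at some level $z$. We have $z>2/a'$, since the room of $N_4(x)$ below $2/a'$ is at most $j/b'<1$. All members of $X$ now have load $z$, and nobody has more. In round 5 the level of $c$ is $z+1/a'$. The room of $N_5(y)$ below this level is at least $(a'-i+b')/a'>1$, so $y$ wins. All comparisons above were strict.
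\end{proof}

Let $p=n-27$. A \emph{period} consists of $p-5$ \emph{filler} rounds, in which all ballots are $\{x\}$, followed by a test. The \emph{prescribed profile} repeats this period. We next show that one deviating voter cannot do much to the loads of the others.

\begin{lemma}\label{lem:sync}
Let $v$ submit arbitrary ballots while the $m=n-1$ voters in $O=N\setminus\{v\}$ follow the prescribed profile. Let $M_t$ be the largest load in $O$ after round $t$, with $M_0=0$.
\begin{enumerate}
\item[(a)] Any two loads in $N$ always differ by at most $1$.
\item[(b)] The winning level in round $t$ is at most $M_{t-1}+2/m$.
\item[(c)] Loads in $O$ always differ by at most $10/m$, and they are equal at the start of each test.
\end{enumerate}
\end{lemma}
\begin{proof}
Every voter $u$ supports some alternative, so the winning level is at most $\lambda_u+1$. This gives (a) by induction. The set $X\setminus\{v\}$ has at least $a-1\geq m/2$ members and supports a common alternative in every round. This gives (b).

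For (c), suppose that loads in $O$ differ by at most $10/m$ at the start of a period, as they do initially. Let $M$ be their maximum at that time. A filler round either leaves them unchanged or raises all those below some level to that level. So their spread does not grow during the filler rounds, and it becomes $0$ as soon as their maximum increases.

If the maximum never increased during the filler rounds, $O$ would absorb at most $10$ units of load. By (a) the load of $v$ would stay in $[M-1,M+1]$, so she would absorb at most $2$ units. But there are $p-5\geq18$ filler rounds. The spread is therefore $0$ when the test begins. By (b) it stays at most $10/m$ during the five rounds of the test.
\end{proof}

\begin{theorem}\label{thm:pp}
Let $n\geq50$ and let $T$ be a multiple of $n-27$. Under any tie-breaking, there is an instance with three alternatives and $E_T(N)=T$ in which PP has a pure Nash equilibrium with $s_T(N)=T/(n-27)$. Hence $n-27\leq\pom_n(\mathrm{PP})\leq n$.
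\end{theorem}
\begin{proof}
Take the instance and profile above. If nobody deviates, applying Lemma \ref{lem:sync}(c) to two different choices of $v$ shows that all $n$ loads are equal at the start of each test. By Lemma \ref{lem:test}, $c$ wins exactly once per period, so every voter has payoff $T/p$.

Now let $v$ deviate. Say that a voter is \emph{charged} in a round if her load strictly increases. Call a round \emph{solo} if $c$ wins it and it is not the last round of a test. In a solo round, $v$ is the only supporter of $c$ and is charged one unit. We show that each solo round costs her a test.

Let $t$ be a solo round, and let $r<t$ be the last earlier round in which $v$ was charged, with $r=0$ if there is none. Let $z$ be her load after round $r$. We claim that
\[
z\geq M_r-10/m.
\]
This is clear if $r=0$. If she alone was charged in round $r$, her load rose by $1$, so $z\geq M_r$ by Lemma \ref{lem:sync}(a). Otherwise some voter in $O$ also has load $z$, and part (c) applies.

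The $h=t-r-1$ rounds strictly between $r$ and $t$ put all their load on $O$. The average load in $O$ after round $t-1$ is thus at most $M_r+h/m$, and part (c) gives $M_{t-1}\leq M_r+(h+10)/m$. The winning level in round $t$ is $z+1$. By part (b),
\[
M_r-\frac{10}{m}+1\leq z+1\leq M_r+\frac{h+12}{m}.
\]
So $h\geq m-22=p+4$, and these $h$ consecutive rounds contain a complete test.

In this test $v$ is never charged. In each of its rounds, deleting her leaves the level of the winner unchanged and does not lower any other level. The test is therefore a valid run of PP on $O$ alone, and by part (c) it starts from equal loads. By Lemma \ref{lem:test}, $c$ loses its last round.

Since $v$ is charged in every solo round, different solo rounds give disjoint intervals, and hence different lost tests. So $c$ wins at most $T/p$ rounds in total, and the deviation is not profitable.
\end{proof}

This is a statement about the worst equilibrium. Truthful voting is also an equilibrium of this instance, and everyone prefers it. The construction also has to use votes for disliked alternatives. If each ballot is a subset of the voter's true approvals, then every round that charges a member of $G$ satisfies $G$. Since loads differ by at most $1$, we get $s_T(G)\geq\lambda(G)\geq|G|(T/n-1)$. Merely withholding approvals therefore does only bounded harm to PJR under PP.

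\subsection{Phragm\'en Serial Dictator}

\begin{theorem}\label{thm:eq}
In every pure or mixed Nash equilibrium of PSD, with probability one every group $G$ has
\[
s_T(G)\geq(\flr{T/n}-1)|G|>E_T(G)-2|G|.
\]
Hence $\pom_n(\mathrm{PSD})=1$.
\end{theorem}
\begin{proof}
Fix an equilibrium and a voter $v$. Consider the deviation in which she draws her strategy as before, but replaces all ballots after round $n$ by her true approvals. This leaves the order of the dictators unchanged. It changes no winner except in her own turns after round $n$, all of which now satisfy her. Since the deviation is not profitable, those turns already satisfied her with probability one.

Each complete lap after the first thus satisfies $G$ at least $|G|$ times. The remaining claims follow from $E_T(G)\leq T|G|/n<(\flr{T/n}+1)|G|$.
\end{proof}

\section{Asymptotic analysis}\label{sec:asymptotic}

Under PSD only early lies can pay, but their payoff can grow with $T$. Suppose that in the first lap the alternatives are $c_1,\dots,c_{n+1}$ and $v_i$ approves only $c_i$. The resulting order is $v_1,\dots,v_n$. By reporting $\{c_{n+1}\}$ instead, $v_1$ moves to the end of the order. Suppose that in each later lap, all voters approve the same singleton in the first round and distinct singletons in the other rounds. The lie then gains her one round in every such lap.

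A position in the order is of no value if it is random. We therefore look for a random order in which each position is uniformly distributed over the voters, and yet every realization satisfies PJR.

\subsection{A PJR rule that achieves SP asymptotically}

For disjoint groups such orders exist \cite{GPP}. We include a short proof.

\begin{lemma}\label{lem:order}
For every partition $\mathcal P$ of $N$, there is an efficiently samplable random ordering of $N$ such that
\begin{enumerate}
\item[(a)] the voter in each position is uniformly distributed on $N$, and
\item[(b)] for all $G\in\mathcal P$ and $r\leq n$, the first $r$ positions always contain at least $\flr{r|G|/n}$ members of $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each part $G$ of size $g$, create tokens $(G,1),\dots,(G,g)$. Give token $(G,k)$ and position $r\in[n]$ a weight equal to $g/n$ times the length of
\[
\big((k-1)n/g,\ kn/g\big]\cap(r-1,r].
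\]
Every token has total weight $1$. The tokens of $G$ put total weight $g/n$ on each position. The weight matrix is thus doubly stochastic, and a Birkhoff--von Neumann decomposition gives a random matching of tokens to positions with these marginals. If $k\leq\flr{rg/n}$, then token $(G,k)$ has zero weight on all positions after $r$. Independently assign the members of each part to its tokens uniformly at random. Then (b) holds, and each member of $G$ occupies each position with probability $(g/n)/g=1/n$.
\end{proof}

It remains to ensure that the groups whose guarantees depend on the order are disjoint. Lemma \ref{lem:replay} leaves the rule free to choose any alternative on the dictator's ballot. We use this freedom to give all other groups a surplus.

\begin{algorithm}[H]
\caption{Randomized PSD}
run PSD for one lap, obtaining $d_1,\dots,d_n$, and put $d_{t+n}=d_t$\;
$L_u\gets N\setminus\{u\}$ for all $u\in N$\;
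\For{$t=n+1$ \KwTo $2n^2$}{
  $u\gets d_t$\;
  \eIf{some $v\in L_u$ has $A_t(u)\cap A_t(v)\neq\emptyset$}{
    take the first such $v$ and remove her from $L_u$\;
    $w_t\gets$ the first alternative in $A_t(u)\cap A_t(v)$\;
  }{
    $w_t\gets$ the first alternative in $A_t(u)$\;
  }
}
$H\gets$ the graph on $N$ joining distinct $u,v$ when $v\notin L_u$ and $u\notin L_v$\;
$\mathcal P\gets$ the exposed groups of $H$, together with a singleton for each remaining voter\;
draw an ordering for $\mathcal P$ by Lemma \ref{lem:order}, and run TSD with it in all later rounds\;
\end{algorithm}

Here a group $G$ is \emph{exposed} if it is a clique of $H$ and fewer than $|G|-1$ edges of $H$ have exactly one end in $G$. The next lemma shows that $\mathcal P$ is a partition.

\begin{lemma}\label{lem:exposed}
The exposed groups are pairwise disjoint and can be found in polynomial time.
\end{lemma}
\begin{proof}
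Let $G,G'$ be distinct cliques that intersect, with $|G'|\geq|G|$. Both $G'\cap G$ and $G'\setminus G$ are non-empty. The number of edges leaving $G$ is therefore at least
\[
|G'\cap G|\cdot|G'\setminus G|\geq|G'|-1\geq|G|-1,
\]
so $G$ is not exposed. An exposed group has a member with no neighbour outside it, and so it equals that member's closed neighbourhood. There are only $n$ such sets to check.
\end{proof}

\begin{theorem}\label{thm:random}
Randomized PSD is online and runs in polynomial time. For every outcome of its random choices it satisfies PJR and OSP. If a voter's true approvals and the other voters' ballots are fixed in advance, then no misreport increases her expected satisfaction by more than $2n^2$, whatever the value of $T$.
\end{theorem}
\begin{proof}
The first sentence follows from Theorem \ref{thm:psd} and Lemmas \ref{lem:order} and \ref{lem:exposed}. For OSP it remains to treat rounds $n+1,\dots,2n^2$. Let $u$ be the dictator, and set $\sigma_t(S)=\infty$ if $u\notin S$. Otherwise let $\sigma_t(S)$ be the least index of a voter in $S\cap L_u$, or $n+1$ if there is none. Lemma \ref{lem:osp} applies.

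PJR holds up to time $2n^2$ by Lemma \ref{lem:replay}. Let $T=qn+r>2n^2$ with $0\leq r<n$, and let $G$ be a group of size $g$. Regard $d_t$ as the dictator of round $t$ in the first lap as well. The $q$ complete laps then contain $qg$ rounds with a dictator in $G$, all of which satisfy $G$. Moreover,
\[
E_T(G)\leq qg+\flr{rg/n}\leq qg+g-1.
\]
We consider three cases.

Suppose $G$ is not a clique of $H$. Then there are distinct $u,v\in G$ such that $v$ is never removed from $L_u$. Voter $u$ has $2n-1$ turns in rounds $n+1,\dots,2n^2$, and at most $n-1$ of them remove someone from $L_u$. In each of the remaining turns, the ballots of $u$ and $v$ are disjoint. So $\ell_T(G)\leq T-n\leq qn$, and $E_T(G)\leq qg$.

Suppose $G$ is a clique but is not exposed. For each edge $\{u,v\}$ with $u\notin G$ and $v\in G$, the round in which $v$ was removed from $L_u$ satisfies $G$. These rounds are distinct, and their dictators lie outside $G$. So $s_T(G)\geq qg+g-1$.

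Suppose $G$ is exposed. Then $G\in\mathcal P$. By Lemma \ref{lem:order}(b), at least $\flr{rg/n}$ of the last $r$ rounds have a dictator in $G$. In all three cases $s_T(G)\geq E_T(G)$.

Finally, fix a voter $v$. For $t>2n^2$, let $k_t$ be the number of other voters whose ballot in round $t$ has a first alternative that $v$ truly approves. Her reports do not affect $k_t$. They may affect $\mathcal P$, but by Lemma \ref{lem:order}(a) the dictator of round $t$ is uniform for every $\mathcal P$. She is therefore satisfied in round $t$ with probability at most $(k_t+1)/n$, with equality if she is truthful. Any expected gain must come from the first $2n^2$ rounds.
\end{proof}

A truthful voter receives at least $\flr{T/n}$. For fixed $n$, the factor by which she can improve her expected satisfaction thus tends to $1$ as $T$ grows. This is the counterpart of the guarantee for TSD in \cite{BL}, with the additive constant moved from proportionality to strategyproofness.

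\section{Conclusion and open problems}

Exact proportionality does not require a rule to keep accounts forever. One lap suffices to choose an order of dictators that satisfies PJR against every future. When $n$ alternatives are allowed, deterministic online rules need almost all of that lap to become strategyproof. Closing the accounts also matters in equilibrium. PP and PSD both satisfy PJR and OSP, yet their prices of manipulability are $n-O(1)$ and $1$.

The main question we leave open is whether Theorem \ref{thm:random} needs randomization. Is there a deterministic online PJR rule under which the gain from lying is bounded independently of $T$, or is at least $o(T)$? We also have no lower bound to match the constant $2n^2$, and a gap of order $\sqrt n$ remains between Theorems \ref{thm:psd} and \ref{thm:lower}.

Our equilibrium results concern strategies that are ballot sequences. Voters who can react to each other may sustain further outcomes by threats, and we have not analyzed that game. Lastly, after its first lap PSD makes no effort to find widely approved alternatives. Lemma \ref{lem:replay} allows any choice from the dictator's ballot, and it would be interesting to know how much welfare this freedom can recover while the rule remains strategyproof after round $n$.

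\begin{thebibliography}{99}

\bibitem{BL} A. Borodin and T. Lueger. Online temporal voting: Strategyproofness, proportionality and asymptotic analysis. arXiv:2603.26504, 2026.

\bibitem{BFJL} M. Brill, R. Freeman, S. Janson and M. Lackner. Phragm\'en's voting methods and justified representation. arXiv:2102.12305, 2021.

\bibitem{Bulteau} L. Bulteau, N. Hazon, R. Page, A. Rosenfeld and N. Talmon. Justified representation for perpetual voting. \emph{IEEE Access} 9, 2021.

\bibitem{CGP} N. Chandak, S. Goel and D. Peters. Proportional aggregation of preferences for sequential decision making. \emph{AAAI}, 2024. Full version: arXiv:2306.14858.

\bibitem{Edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem{ENT} E. Elkind, T. Y. Neoh and N. Teh. Temporal elections: Welfare, strategyproofness, and proportionality. \emph{ECAI}, 2024.

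\bibitem{GPP} P. G\"olz, D. Peters and A. D. Procaccia. In this apportionment lottery, the house always wins. \emph{EC}, 2022.

\bibitem{II} H. Ito and K. Iwama. Enumeration of isolated cliques and pseudo-cliques. \emph{ACM Transactions on Algorithms} 5(4), 2009.

\bibitem{Lackner} M. Lackner. Perpetual voting: Fairness in long-term decision making. \emph{AAAI}, 2020.

\bibitem{LM} M. Lackner and J. Maly. Proportional decisions in perpetual voting. \emph{AAAI}, 2023.

\bibitem{LMN} M. Lackner, J. Maly and O. Nardi. Free-riding in multi-issue decisions. \emph{AAMAS}, 2023.

\bibitem{Lovasz} L. Lov\'asz. Kneser's conjecture, chromatic number, and homotopy. \emph{Journal of Combinatorial Theory, Series A} 25, 1978.

\bibitem{Peters} D. Peters. Proportionality and strategyproofness in multiwinner elections. \emph{AAMAS}, 2018.

\bibitem{MMS} L. S\'anchez-Fern\'andez, N. Fern\'andez-Garc\'ia, J. A. Fisteus and M. Brill. The maximin support method: An extension of the D'Hondt method to approval-based multiwinner elections. \emph{AAAI}, 2021.

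\bibitem{Teh} N. Teh. The price of proportional representation in temporal voting. arXiv:2605.11157, 2026.

\end{thebibliography}

\end{document}
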